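# A Gap-Based Sampling Approach to Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We present RGSA, a recursive sampling algorithm that estimates the optimal value of a finite-horizon Markov decision process (MDP) at a cost independent of the number of states. Suppose that there are $H$ stages, at most $K$ actions, and rewards in $[0,1]$, and that every suboptimal action loses at least $\theta$. For large $K$, we show that the probability of an error of $\theta/2$ after $n\ge N$ simulations is at most $e^{-n/N}$. Here $N$ grows with the horizon like $((1+\eta)K^{1-\theta})^H$, and $\eta\to0$ as $K\to\infty$. We also show that no algorithm has a base below $K^{1-\theta}$. The action gap therefore shortens the effective horizon from $H$ to $(1-\theta)H$. This improves the finite-time bound of Muqattash and Hu for the algorithm REGA, and goes below the order $K^H$ required by any guarantee that ignores the gap.

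**Keywords:** Markov decision process (MDP); sampling; action gap; multilevel Monte Carlo; sample complexity

## 1. Introduction

Let an MDP have horizon $H$, a finite state space $S$, action sets $A(s)$, and initial state $s_0$. Taking action $a$ at state $s$ gives the reward $R(s,a,w)\in[0,1]$ and the next state $f(s,a,w)$, where $w\sim U(0,1)$. The optimal reward-to-go satisfies $V_H^*=0$ and

$$V_i^*(s)=\max_{a\in A(s)}Q_i^*(s,a),\qquad Q_i^*(s,a)=E\left[R(s,a,w)+V_{i+1}^*(f(s,a,w))\right].$$

One *simulation* returns the reward and the next state for a chosen pair $(s,a)$ and a fresh $w$. We wish to estimate $V_0^*(s_0)$ when there are at most $K$ actions at each state and every suboptimal action loses at least $\theta>0$.

Chang et al. [2,3] developed recursive adaptive sampling for finite-horizon MDPs, and Muqattash and Hu [1] proposed the $\epsilon$-greedy variant REGA. Their Theorem 2 bounds the probability of an error of $\theta/2$. With $M_0$ samples at the first stage, its schedule uses $n\ge M_0^{2^{H-1}}$ simulations, and its failure bound is at least $1/M_0$. The guarantee thus decays no faster than $n^{-2^{1-H}}$.

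Better guarantees are known for other algorithms. Sparse sampling [4] reaches accuracy $\varepsilon$ with $(KH/\varepsilon)^{O(H)}$ simulations. Multilevel methods give polynomial cost under discounting [5] and cost close to $\varepsilon^{-2}$ at fixed depth [6,7]. For two actions, Belomestny [8, Eq. (13)] evaluates $H$ Bellman steps at cost $\exp(O(H+\log(1/\varepsilon)))$. These results do not use the gap, and without it about $K^H$ simulations are necessary ([4]; see also Section 4).

BRUE [9] and MDP-GapE [10] do use gaps. When each action has at most $D$ successors, their bounds have order $(DK)^H/\theta^2$ up to factors polynomial in $H$ and logarithms, so the gap does not affect the base. For discounted problems, [11,12] give instance-dependent bounds in terms of the number of near-optimal paths. We are not aware of earlier work that determines how a uniform gap changes the base.

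We propose the recursive gap sampling algorithm (RGSA). For fixed $\theta$ and all sufficiently large $K$, Theorem 1 gives

$$P\left(|\hat V-V_0^*(s_0)|\ge\frac\theta2\right)\le e^{-n/N},\qquad N=K^{3+\ln(2/\theta)}\left((1+\eta)K^{1-\theta}\right)^H,$$

for every $H$ and every $n\ge N$, where $\eta=O\big(\frac{\ln\ln K}{(1-\theta)\ln K}\big)$. The number of successors is unrestricted. Theorem 2 shows that neither the exponent $1-\theta$ nor the leading constant $1$ in the base can be lowered.

Several ingredients are borrowed. Telescoping over accuracy levels is multilevel Monte Carlo [13], applied to Bellman equations in [5]. Successive value estimates are clipped in [14], and refining only a leading action appears in [12]. Setting a threshold from a random sample so that few candidates exceed it is in the spirit of [15]. Lemma 2 is a classical ballot-type argument [16], and the lower bound adapts the hidden leaf of [4].

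Section 2 describes RGSA and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

## 2. The Algorithm

**Assumption 1.** *At every stage $i<H$ and every state $s$ reachable at that stage, $2\le|A(s)|\le K$, and all actions but one satisfy $Q_i^*(s,a)\le V_i^*(s)-\theta$.*

This is Assumption 1 of [1], required only at reachable states. RGSA receives $K$ and $\theta\in(0,1)$. We index by the number $h$ of remaining stages, write $V_h=V^*_{H-h}$ and $Q_h=Q^*_{H-h}$, and consider only reachable states.

For a sufficiently large absolute constant $C_0$, put

$$\lambda=\ln K,\quad B=K^{1-\theta},\quad \eta=\frac{C_0\ln\lambda}{\ln B},\quad g=\theta\lambda,\quad r=14\ln\lambda,\quad \mu=\frac{\ln B}{2}.$$

In Sections 2 and 3 we assume

$$K\ge16\quad\text{and}\quad\eta\le1. \tag{1}$$

In particular, $\lambda\ge C_0$ and $B\ge\lambda^{C_0}$.

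Accuracy is indexed by a real *level* $t$. Define

$$\sigma(t)=\begin{cases}1-t/\lambda,&t\le0,\\ e^{-t/\lambda},&t\ge0,\end{cases}\qquad u(t)=-\frac{d\sigma}{dt}=\frac{\min\{1,e^{-t/\lambda}\}}{\lambda},$$

$$\omega(t)=u(t)/\lambda,\qquad \rho(t)=(r+1)u(t),\qquad G(t)=\mu u(t)/2.$$

We omit the argument when it is $t$. A prime on one of these functions means evaluation at $t'=t-g+10/\lambda$.

A number $x$ is *valid for $v$ at level $t$* if $x\le v\le x+\sigma(t)$. The pair $(h,t)$ is *trivial* if $h=0$ or $t\le-h\ln B$. We write $\max^{(2)}$ for the second largest entry of a list, with value $-\infty$ if the list has fewer than two entries. The point of an interval $I$ nearest to $x$ is $\operatorname{clip}(x,I)$.

Every call below uses fresh randomness.

---

**Algorithm 1: Procedures at a state**

**Value**$_h(s,t)$, for nontrivial $(h,t)$:

1. Compute $X_a=\mathrm{Est}_h(s,a,t-g)$ for all $a$, and let $\hat a$ maximize $X_a$.
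2. Return $\max\{\mathrm{Est}_h(s,\hat a,t),\ \theta+\max^{(2)}_aX_a\}$.

**Predict**$_h(s,t)$ returns a number $\Pi$. If $(h,t)$ is trivial, then $\Pi=\theta h$. Otherwise:

1. Let $J$ be the least integer with $t-J\le-h\ln B$, and set $L_J=\theta h$.
2. For $j=J-1,\dots,0$, let $X_j$ be a median of $\lceil\lambda+j\rceil$ runs of $\mathrm{Value}_h(s,t-j)$. Set
$$L_j=\operatorname{clip}(X_j,[L_{j+1},L_{j+1}+d_j]),\qquad d_j=\sigma(t-j-1)-\sigma(t-j).$$
3. *Explore* each action independently with probability $\lambda^{-13}$. Let $Y=\theta+\max^{(2)}\mathrm{Score}_h(s,a,t')$, taken over the explored actions.
4. Return $\Pi=\operatorname{clip}(Y,[L_0,L_0+\rho])$.

**Test**$_h(s,t)$ continues a run of Predict and returns a bit $F$. If $(h,t)$ is trivial or $\Pi=L_0+\rho$, it *exits early* with $F=0$. Otherwise, for each action $a$:

1. Compute $\hat\ell_a=\mathrm{Mean}_h(s,a,t')$ and $y_a=(\Pi-\theta-\hat\ell_a+7\omega')/\rho'$.
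2. Call $\mathrm{Coin}_h(s,a,t')$ up to $\lceil\lambda^6\rceil$ times. Stop and *clear* $a$ as soon as the average of the outputs is at most $y_a$.
3. If $a$ was not cleared, compute $X_a^+=\mathrm{Est}_h(s,a,t+\mu)$.

Return $F=1$ if some computed $X_a^+$ is at least $\Pi+G$, and $F=0$ otherwise.

---

**Algorithm 2: Procedures at a state and action ($h\ge1$)**

**Coin**$_h(s,a,t)$: Simulate $(s,a)$, obtaining a reward $R$ and a state $\tilde s$. Run $\mathrm{Predict}_{h-1}(\tilde s,t)$ and $\mathrm{Test}_{h-1}(\tilde s,t)$, and return $F$.

**Mean**$_h(s,a,t)$: For the variables of that experiment, write $R+\Pi=\theta(h-1)+\sum_iZ_i$, where
$$Z_1=R,\qquad Z_2=\Pi-L_0,\qquad Z_{j+3}=L_j-L_{j+1}\quad(0\le j<J).$$
Only $Z_1$ is present if $(h-1,t)$ is trivial. We have $Z_i\in[0,c_i]$, with $c_1=1$, $c_2=\rho$, and $c_{j+3}=d_j$.

1. For each $i$, average $\lceil125\,i^2c_i^2/\omega^2\rceil$ independent copies of $Z_i$, running Predict only as far as is needed to obtain $Z_i$. Add these averages to $\theta(h-1)$.
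2. Perform step 1 a total of $\lceil2\lambda\rceil$ times and return a median.

**Score**$_h(s,a,t)$: Let $\hat p$ be the average of $\lceil\lambda^6\rceil$ runs of $\mathrm{Coin}_h(s,a,t)$. Return $\mathrm{Mean}_h(s,a,t)+G\hat p-3\omega$.

**Est**$_h(s,a,t)$: Return $\mathrm{Score}_h(s,a,t-r)$.

---

Given an accuracy $\varepsilon\in(0,1]$, let

$$N(\varepsilon)=K^{3+\ln(1/\varepsilon)}\big((1+\eta)B\big)^H. \tag{2}$$

With a budget $n\ge N(\varepsilon)$, **RGSA** makes $\lfloor n/N(\varepsilon)\rfloor$ runs of $\mathrm{Value}_H(s_0,\lambda\ln(1/\varepsilon))$. A run about to exceed $N(\varepsilon)$ simulations is stopped with output $0$. The estimate $\hat V$ is a median of the outputs plus $\varepsilon/2$.

Two effects produce the base in (2). First, the gap allows almost all actions to be examined about $g$ levels lower, which saves a factor $e^g=K^\theta$. Second, the threshold $y_a$ is chosen so that almost every action is cleared after a single successor has been sampled. Averaging over many successors is confined to a few actions or to cheaper levels.

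## 3. Theoretical Analysis

The *cost* of a procedure is its expected number of simulations. The letter $C$ denotes absolute constants that do not depend on $C_0$. We begin with some elementary inequalities, which are proved in Appendix A.

**Lemma 1.** *For every level $t$ and every $x\ge0$:*

1. *$u(t)\le u(t-x)\le e^{x/\lambda}u(t)$, and $xu(t)\le\sigma(t-x)-\sigma(t)\le xu(t-x)\le x/\lambda$.*
2. *$\rho\le G$, and $G+\rho\le\sigma(t)-\sigma(t+\mu)\le\lambda u$.*
3. *$\sigma'\le\sigma+\theta-10\omega'$, and $\rho'\ge\rho-\omega'$.*
4. *If $(h,t)$ is trivial, then $\theta h\le V_h(s)\le\theta h+\sigma-\rho$.*

We use two further facts repeatedly. Of any two actions, at least one loses $\theta$. Hence, for any subset of the actions,

$$x_a\le Q_h(s,a)\ \text{ on the subset}\quad\Longrightarrow\quad\theta+\max\nolimits^{(2)}x_a\le V_h(s). \tag{3}$$

Also, if each of $k$ independent outputs misses an interval with probability at most $1/250$, then their median misses it with probability at most

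$$2^k\,250^{-k/2}\le e^{-2k}. \tag{4}$$

The next lemma describes the clearing rule.

**Lemma 2.** *Let $S_k$ be the partial sums of independent Bernoulli$(p)$ variables. For real $y$, let $\tau=\inf\{k\ge1:S_k\le ky\}$. Then $P(\tau<\infty)\le(1-p+y)_+$. If $y>p$, then for every integer $T\ge1$,*

$$E\tau\le\frac{y}{y-p},\qquad P(\tau>T)\le e^{-2T(y-p)^2}.$$

**Proof.** If $y<0$, then $\tau=\infty$, so let $y\ge0$. Put $A_k=S_k-ky$ and $D_k=\max_{0\le i\le k}A_i$. The increment $D_k-D_{k-1}$ is at most $1$, and it vanishes unless $A_k>A_i$ for all $i<k$. Reversing the first $k$ summands shows that this event has probability $P(\tau>k)$. Hence

$$k(p-y)\le ED_k\le\sum_{i=1}^kP(\tau>i).$$

Dividing by $k$ and letting $k\to\infty$ gives $P(\tau=\infty)\ge p-y$.

Now let $y>p$. Since $A_k\ge-y$ for $k\le\tau$, Wald's identity gives $(y-p)E\min\{\tau,T\}\le y$, and we let $T\to\infty$. The last claim is Hoeffding's inequality for the event $S_T>Ty$. □

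We proceed by induction on $h$. Put

$$W_h(t)=K^3\big((1+\eta)B\big)^{h-1}e^t,$$

and call $t$ *admissible for $h$* if $t\ge-(h-1)\ln B-2\lambda$. For such $t$, we have $W_h(t)\ge K\max\{1,e^t\}$. If $(h,t)$ is nontrivial, then every level at least $t-g-r$ is admissible for $h$, because $g+\ln B=\lambda$ and $r\le\lambda$. Moreover,

$$KW_h(t')=e^{10/\lambda}BW_h(t). \tag{5}$$

In the experiment defining $\mathrm{Coin}_h(s,a,t)$, let $\ell=E[R+\Pi]$ and $p=EF$. The induction hypothesis $(\mathrm I_h)$ states that, for all $(s,a)$ and all $t$ admissible for $h$:

- **(a)** $\ell+Gp-\omega\le Q_h(s,a)\le\ell+\sigma-\rho(1-p)+\omega$.
- **(b)** $\mathrm{Coin}_h(s,a,t)$ costs at most $W_h(t)$.
- **(c)** $\mathrm{Mean}_h(s,a,t)$ costs at most $W_h(t)/\lambda$, and its output is within $\omega$ of $\ell$ with probability at least $1-K^{-4}$.

Property (a) says that, on average, an outcome $F=1$ raises a lower bound by $G$, while an outcome $F=0$ lowers an upper bound by $\rho$. **Lemmas 3–6 assume $(\mathrm I_h)$.**

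**Lemma 3.**

1. *Let $t$ be admissible and $z=\ell+Gp$. Then $\mathrm{Score}_h(s,a,t)$ costs at most $2\lambda^6W_h(t)$. With probability at least $1-2K^{-4}$, it lies in $[z-5\omega,z-\omega]$, and it is then valid for $Q_h(s,a)$ at level $t+r$.*
2. *Let $t-r$ be admissible. Then $\mathrm{Est}_h(s,a,t)$ costs at most $2\lambda^{-8}W_h(t)$ and is valid for $Q_h(s,a)$ at level $t$ with probability at least $1-2K^{-4}$.*
3. *Let $(h,t)$ be nontrivial. Then $\mathrm{Value}_h(s,t)$ costs at most $4\lambda^{-8}W_{h+1}(t)$ and is valid for $V_h(s)$ at level $t$ with probability at least $1-3K^{-3}$.*

**Proof.** The cost in part 1 follows from (b) and (c). By Hoeffding's inequality, $|\hat p-p|\le\lambda^{-2}$ except with probability $2e^{-2\lambda^2}\le K^{-4}$. Since $G\le\lambda^2\omega$, this and (c) place the output $X$ in the stated interval. By (a) and Lemma 1,

$$X\le Q_h(s,a)\le z+\sigma-\rho+\omega\le X+\sigma-ru\le X+\sigma(t+r).$$

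Part 2 follows because $e^{-r}=\lambda^{-14}$.

The cost in part 3 is at most $2\lambda^{-8}(Ke^{-g}+1)W_h(t)\le4\lambda^{-8}W_{h+1}(t)$. All calls to Est are valid except with probability $2(K+1)K^{-4}\le3K^{-3}$. In that case the output is at most $V_h(s)$ by (3). It is at least $Q_h(s,\hat a)-\sigma$. For $a\ne\hat a$, it is at least $\theta+X_a\ge Q_h(s,a)-\sigma$, because $\sigma(t-g)\le\sigma+\theta$. □

For the next three lemmas, fix a state $s$ and a nontrivial pair $(h,t)$. Write $V=V_h(s)$ and $W=W_{h+1}(t)$. Let $e_j$ be the distance from $L_j$ to the interval $[V-\sigma(t-j),V]$.

**Lemma 4.** *We have $Ee_0\le\omega/2$. Computing $L_{J-1},\dots,L_j$ costs at most $C(j+1)\lambda^{-7}e^{-j}W$. The whole of Predict costs at most $C\lambda^{-7}W$.*

**Proof.** Lemma 1 gives $e_J=0$. By the definition of clipping,

$$\min\{X_j,L_{j+1}+d_j\}\le L_j\le\max\{X_j,L_{j+1}\}.$$

Thus $e_j\le e_{j+1}$ if $X_j$ is valid at level $t-j$. In every case $e_j\le e_{j+1}+d_j$. By Lemma 3 and (4), $X_j$ is invalid with probability at most $K^{-2}e^{-2j}$. Since $d_j\le e^{(j+1)/\lambda}u$, we obtain $Ee_0\le Cu/K^2\le\omega/2$.

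The first cost is at most $\sum_{k\ge j}4\lceil\lambda+k\rceil\lambda^{-8}e^{-k}W$, which gives the stated bound. Exploration adds at most $K\lambda^{-13}\cdot2\lambda^6W_h(t')\le4\lambda^{-7}W$, by (5). □

Let $\ell_a$ and $p_a$ be the quantities in $(\mathrm I_h)$ for $(s,a,t')$, and put $z_a=\ell_a+G'p_a$. Call the $\lceil\lambda^{15}\rceil$ actions with the largest $z_a$ *leading*, or all actions if there are fewer. Call the others *ordinary*.

For the analysis, imagine that $\hat\ell_a$ and $X_a^+$ are drawn for all actions, whether or not they are used. Let $\mathcal F$ be generated by the run of Predict and the $\hat\ell_a$. Let $\mathcal E\in\mathcal F$ be the event that:

- the score of each explored action $a$ lies in $[z_a-5\omega',z_a-\omega']$;
- $|\hat\ell_a-\ell_a|\le\omega'$ for all $a$;
- if an ordinary action exists, then at least two leading actions are explored.

Splitting the leading actions into two nearly equal groups shows that the last condition fails with probability at most $2e^{-\lambda^2/3}\le K^{-3}$. Hence $P(\mathcal E^c)\le4K^{-3}$.

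**Lemma 5.** $E[\Pi+GF]-\omega\le V\le E[\Pi+\sigma-\rho(1-F)]+\omega$.

**Proof.** Except with probability $6K^{-3}$, the event $\mathcal E$ holds and all $X_a^+$ are valid. Then $Y\le V$ by (3), so $\Pi\le\max\{L_0,Y\}\le V+e_0$. Also, $F=1$ then implies $\Pi+G\le V$. On every outcome, $\Pi+GF\le V+e_0+\rho+G$. Therefore

$$E[\Pi+GF]\le V+\omega/2+6K^{-3}\lambda u\le V+\omega.$$

For the second inequality, let $\Delta=\Pi+\sigma-V$, so that $\Delta\ge-e_0$. We claim that on $\mathcal E$,

$$\rho\,P(F=0\mid\mathcal F)\le\Delta+e_0+2\rho K^{-4}. \tag{6}$$

This is clear if $\Delta>\rho$. It also holds after an early exit, where $\Delta\ge\rho-e_0$.

In the remaining case, let $a$ be the optimal action. If $a$ is not cleared and $X_a^+$ is valid, then Lemma 1 gives

$$X_a^+\ge V-\sigma(t+\mu)\ge\Pi+\sigma-\rho-\sigma(t+\mu)\ge\Pi+G,$$

so $F=1$. It remains to bound the probability that $a$ is cleared. By (a), the definition of $y_a$, and Lemma 1,

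$$\rho'(1-p_a+y_a)\le(\ell_a+\sigma'+\omega'-V)+(\Pi-\theta-\ell_a+8\omega')\le\Delta-\omega'.$$

By Lemma 2, the conditional probability of clearing $a$ is at most $(\Delta-\omega')_+/\rho'$. This vanishes if $\Delta\le\omega'$. If $\omega'<\Delta\le\rho$, it is at most $(\Delta-\omega')/(\rho-\omega')\le\Delta/\rho$. Since $\Delta_+\le\Delta+e_0$, this proves (6).

Outside $\mathcal E$, the left side of (6) is at most $\rho\le\Delta+e_0+\rho$. Taking expectations gives

$$\rho E[1-F]\le E\Delta+\omega/2+6\rho K^{-3}\le E\Delta+\omega.\qquad\square$$

**Lemma 6.** *One simulation, followed by $\mathrm{Predict}_h(s,t)$ and $\mathrm{Test}_h(s,t)$, costs at most $W$.*

**Proof.** Suppose that $\mathcal E$ holds and there is no early exit, so that $\Pi\ge Y$. For an ordinary action $a$, two explored actions have scores at least $z_a-5\omega'$. Hence $\Pi\ge\theta+z_a-5\omega'$, and

$$\rho'y_a\ge G'p_a+\omega'.$$

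It follows that $y_a\ge\lambda^{-2}$ and $p_a\le\beta y_a$, where

$$\beta=\frac{\rho'}{G'}=\frac{4(r+1)}{\ln B}\le\frac{60\eta}{C_0}\le\frac12.$$

By Lemma 2, conditionally on $\mathcal F$, action $a$ uses at most $1+2\beta$ coins in expectation. It remains uncleared with probability at most $e^{-\lambda^2/2}\le K^{-3}$. Whether a coin is drawn depends only on earlier calls, so the cost of the coins is their expected number times the cost of one coin.

We measure costs in units of $BW_h(t)$, which is at least $K^3$. By (5) and Lemma 3, a coin costs at most $e^{10/\lambda}/K$ units, and computing $X_a^+$ costs at most $B^{-1/2}$ units. Steps 2 and 3 of Test therefore cost at most $5\lambda^6B^{-1/2}$ units for any action. The contributions are bounded as follows.

| Contribution | Units |
|---|---|
| The initial simulation and Predict | $C\lambda^{-7}$ |
| All calls to Mean in step 1 of Test | $2/\lambda$ |
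| Steps 2 and 3, ordinary actions, on $\mathcal E$ | $e^{10/\lambda}(1+2\beta)+K^{-2}$ |
| Steps 2 and 3, leading actions, on $\mathcal E$ | $10\lambda^{21}B^{-1/2}$ |
| Steps 2 and 3, all actions, on $\mathcal E^c$ | $20\lambda^6K^{-2}$ |

Since $B\ge\lambda^{C_0}$ and $1/\lambda\le\eta/C_0$, the total is at most $1+C\eta/C_0\le1+\eta$ units, which equals $W$. □

We can now close the induction.

**Lemma 7.** *Property $(\mathrm I_h)$ holds for $h=1,\dots,H$.*

**Proof.** Let $0\le h<H$, and assume $(\mathrm I_h)$ if $h\ge1$. Let $t$ be admissible for $h+1$, and put $W=W_{h+1}(t)$.

If $(h,t)$ is trivial, which includes $h=0$, then the inequalities of Lemma 5 hold by Lemma 1, and a coin costs $1\le W$. Otherwise Lemmas 5 and 6 apply. In both cases, adding the reward and averaging over the next state proves (a) and (b) for $h+1$.

For (c), one repetition of Mean is unbiased and has variance at most $\sum_i\omega^2/(500i^2)\le\omega^2/250$. Chebyshev's inequality and (4) give the failure probability $K^{-4}$.

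In one repetition, the copies of $Z_1$ cost at most

$$C\omega^{-2}\le C\lambda^4\max\{1,e^t\}\le C\lambda^4W/K\le C\lambda^{-3}W.$$

In the nontrivial case, $e^{-j}W\ge K^3$ for $j<J$. The simulation that starts each copy is thus absorbed in the bounds of Lemma 4. Since $\rho/\omega\le\lambda^2$ and $d_j/\omega\le\lambda e^{(j+1)/\lambda}$, the remaining terms cost at most

$$C\lambda^4\cdot\lambda^{-7}W+C\sum_{j\ge0}(j+3)^3\lambda^2e^{2(j+1)/\lambda}\lambda^{-7}e^{-j}W\le C\lambda^{-3}W.$$

The $\lceil2\lambda\rceil$ repetitions cost at most $C\lambda^{-2}W\le W/\lambda$. □

Our main result is the following finite-time bound.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 1 holds with $\theta\in(0,1)$, $K\ge16$, and*

$$\eta=\frac{C_0\ln\ln K}{(1-\theta)\ln K}\le1.$$

*For $H\ge1$ and $\varepsilon\in(0,1]$, let $N(\varepsilon)=K^{3+\ln(1/\varepsilon)}\big((1+\eta)K^{1-\theta}\big)^H$. For every budget $n\ge N(\varepsilon)$, RGSA uses at most $n$ simulations and satisfies*

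$$P\left(|\hat V-V_0^*(s_0)|<\varepsilon\right)\ge1-e^{-n/N(\varepsilon)}.$$

**Proof.** Let $t=\lambda\ln(1/\varepsilon)$. Then $(H,t)$ is nontrivial, $\sigma(t)=\varepsilon$, and $W_{H+1}(t)=N(\varepsilon)$. By Lemmas 3 and 7 and Markov's inequality, a run is stopped or invalid with probability at most $4\lambda^{-8}+3K^{-3}\le1/250$.

There are $k=\lfloor n/N(\varepsilon)\rfloor\ge1$ runs. By (4), their median is invalid with probability at most $e^{-2k}\le e^{-n/N(\varepsilon)}$. A valid median gives an error of at most $\varepsilon/2$. □

The choice $\varepsilon=\theta/2$ gives the event studied in Theorem 2 of [1]. For much smaller $\varepsilon$, a standard rollout argument retains the same base and has nearly quadratic dependence on $1/\varepsilon$.

**Corollary 1.** *Under the conditions of Theorem 1, for $\delta\in(0,1)$, the value $V_0^*(s_0)$ can be estimated within $\varepsilon$ with probability at least $1-\delta$ using*

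$$O\left(K\,N(\theta/2)\,H^3\varepsilon^{-2}\ln(2H/\varepsilon)\ln(2/\delta)\right)$$

*simulations.*

**Proof.** At a given state, call Est for every action at level $\lambda\ln(2/\theta)$ and select the largest output. If all outputs are valid, the selected action is optimal. Stop this procedure before it exceeds $KN(\theta/2)$ simulations. By Lemma 3 and Markov's inequality, it fails with probability at most $1/250$. As in (4), a vote among $\lceil\ln(2H^2/\varepsilon)\rceil$ runs fails with probability at most $\varepsilon/(2H^2)$.

Following these votes for $H$ stages gives a return in $[0,H]$ whose mean is within $\varepsilon/2$ of $V_0^*(s_0)$. Average $\lceil2H^2\varepsilon^{-2}\ln(2/\delta)\rceil$ independent returns and apply Hoeffding's inequality. □

## 4. Lower Bound

In this section, $K\ge2$ and $\theta\in[0,1)$ are arbitrary. We assume that $m=\lfloor(1-\theta)H\rfloor-3\ge1$.

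### 4.1. Hidden-Path Problem

The actions are $1,\dots,K$. The states are the action strings of length less than $m$, together with two absorbing states called *poor* and *rich*. The initial state is the empty string. Action $1$ pays $1$ at the rich state and $\theta$ elsewhere. All other actions pay $0$.

In the MDP $\mathcal M_0$, each action is appended to the current string, and completing a string of length $m$ leads to the poor state. For a string $x$ of length $m$, the MDP $\mathcal M_x$ differs from $\mathcal M_0$ at one state–action pair. Completing $x$ leads to the rich state with probability $1-1/H$, and to the poor state otherwise.

The optimal value of $\mathcal M_0$ is $\theta H$, and each action other than $1$ loses $\theta$ at every reachable state. In $\mathcal M_x$, continuing along $x$ from any of its prefixes earns in expectation at least

$$(1-1/H)(H-m)\ge H-m-1\ge\theta H+2.$$

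Leaving $x$ earns at most $\theta H$. At every other reachable state, the gap is $\theta$ or $1$. Thus all these MDPs satisfy Assumption 1, and each $\mathcal M_x$ has optimal value at least $\theta H+2$.

### 4.2. Results

**Theorem 2.** *For every algorithm that uses at most $n$ simulations, one of these MDPs satisfies*

$$P\left(|\hat V-V_0^*(s_0)|\ge1\right)\ge\frac14\exp\left(-\frac{n\ln H}{K^{(1-\theta)H-4}}\right).$$

**Proof.** The $K^m$ strings $x$ correspond to distinct state–action pairs. For some $x$, that pair is simulated at most $n/K^m$ times in expectation under $\mathcal M_0$. Each such simulation has relative entropy $\ln H$, and all other simulations have the same law in $\mathcal M_0$ and $\mathcal M_x$. By the chain rule, the laws of the algorithm's history satisfy $\mathrm{KL}(P_0\|P_x)\le n\ln H/K^m$.

The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $P_0(\mathcal A)+P_x(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_x)}$ for every event $\mathcal A$. Take $\mathcal A=\{\hat V\ge\theta H+1\}$. The error is at least $1$ on $\mathcal A$ under $\mathcal M_0$, and on $\mathcal A^c$ under $\mathcal M_x$. Finally, $m\ge(1-\theta)H-4$. □

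Let $n^*(H)$ be the least budget with which some algorithm has error below $\theta/2$, with probability at least $7/8$, on every MDP satisfying Assumption 1. For $\theta>0$ and under (1), Theorems 1 and 2 give

$$K^{1-\theta}\le\liminf_{H\to\infty}n^*(H)^{1/H}\le\limsup_{H\to\infty}n^*(H)^{1/H}\le(1+\eta)K^{1-\theta}.$$

With $\theta=0$, Theorem 2 shows that a guarantee valid for all MDPs has base at least $K$. When (1) holds and $K^\theta>2$, Theorem 1 improves on every such guarantee by a factor exponential in $H$.

## 5. Discussion

Under the gap assumption used for REGA, we obtained an error probability that decays exponentially in the total budget. For each fixed $\theta\in(0,1)$, the optimal growth of the budget per stage is $(1+o(1))K^{1-\theta}$ as $K\to\infty$.

The result is theoretical. The constant $C_0$ is large, so (1) requires very large $K$, and we have not tested RGSA empirically. Since $K$ is only an upper bound on the number of actions, Theorem 1 gives a base $O(K^{1-\theta})$ for all $K\ge2$ and $\theta\le1/2$. We do not claim an improvement over multilevel methods for small $K$. Unlike REGA, RGSA also takes a lower bound on the gap as an input. Determining the exact base for each fixed $K$ and $\theta>0$, and adapting the cost to an unknown gap, are left for future work.

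## Appendix A. Proof of Lemma 1

The function $\ln u$ is nonincreasing and $(1/\lambda)$-Lipschitz, and $u\le1/\lambda$. These facts and integration over $[t-x,t]$ prove part 1.

By (1), $r+1\le\mu/10$ when $C_0\ge300$. Also $\mu\le\lambda/2$. Thus $\rho\le G$, and

$$G+\rho\le0.6\,\mu u\le e^{-1/2}\mu u\le\mu u(t+\mu)\le\sigma(t)-\sigma(t+\mu)\le\mu u.$$

This proves part 2.

For part 3, part 1 gives $\sigma(t-g)\le\sigma+\theta$ and $\sigma(t-g)-\sigma'\ge10u'/\lambda=10\omega'$. Since $20(r+1)\le\lambda$, we also have

$$\rho\le\rho(t-g)\le e^{10/\lambda^2}\rho'\le\rho'+\frac{20(r+1)}{\lambda}\omega'\le\rho'+\omega'.$$

For part 4, each reachable state has an action that loses at least $\theta$, and rewards are nonnegative. Induction on $h$ gives $\theta h\le V_h(s)\le h$. If $t\le-h\ln B$, then $\sigma\ge1+(1-\theta)h$ and $\rho\le1$, which proves the claim. If $h=0$, it follows from $\rho\le\sigma$, a consequence of part 2. □
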